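\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Rate-Distortion-Perception Tradeoff When the Original Is Shown Beside Its Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Matsumoto measured the perceptual quality of a lossy code by a variational distance, which models an observer who sees either the original or the reconstruction. We show the observer both and ask which is the original. For symmetric distortion, this harder test costs nothing for any finite-alphabet general source when common randomness is absent or unlimited. For memoryless sources, fix a rate $R>0$ and a perception level below $1$. If the alphabet is finite, the entropy is $H$, and the distortion is additive, symmetric and zero exactly on the diagonal, then the test raises the optimal distortion if and only if the common randomness rate $C$ satisfies $0<C<H-R$. For the quadratic Gaussian source we prove a loss for all $0<C<\infty$, and find the exact tradeoff when $C$ is at least $3/2$ bits per symbol.
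\end{abstract}

\noindent\textbf{Keywords:} rate-distortion-perception tradeoff, exchangeable pair, common randomness, channel synthesis

\section{Introduction}
The naturalness of a reconstructed image is usually assessed by asking people to tell it from a real one. In a \emph{single test}, the observer sees one image and says whether it is real. In a \emph{paired test}, the observer sees an original and its own reconstruction in random order, and points to the original. The second form is used, for example, to assess colorization \cite{zhang}.

Blau and Michaeli \cite{bm18} modeled the single test as a hypothesis test between the distributions of the source $X^n$ and the reconstruction $Y^n$. The best observer succeeds with probability $(1+\sigma(P_{X^n},P_{Y^n}))/2$, where $\sigma$ is the variational distance. Matsumoto \cite{mat} constrained this distance and found the optimal rate of deterministic codes for general sources. For memoryless sources and vanishing distance, Saldi, Linder and Y\"uksel \cite{sly} and Wagner \cite{wagner} found the tradeoff of randomized codes with limited common randomness. Later work treats private randomness \cite{hwg} and other perception measures; see \cite{overview}. These criteria compare the distribution of $Y^n$ with that of $X^n$, sometimes conditionally on the message.

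The paired test is instead governed by $\sigma(P_{X^nY^n},P_{Y^nX^n})$, which vanishes when the pair is exchangeable. Two known methods pass it. One is posterior sampling \cite{bm19}. The other is Cuff's channel synthesis \cite{cuff} applied to a symmetric joint distribution. The resemblance between realism and channel synthesis is discussed in \cite{wagner,hg}. Exchangeability is a much weaker demand than synthesis, since it prescribes no joint distribution and allows arbitrary memory. Its cost does not seem to have been studied.

In this letter we ask when the paired test costs more than the single test, assuming symmetric distortion. We first observe that for finite-alphabet general sources there is no cost for deterministic codes, and none with zero or unlimited common randomness (Theorem \ref{thm:general}). Our main result is that there is a cost in between. For finite memoryless sources and additive distortion vanishing exactly on the diagonal, Theorem \ref{thm:main} determines the range in which it occurs. In that range, every sequence of codes that is optimal for the single test fails the paired test with probability tending to one. For the quadratic Gaussian source, Theorem \ref{thm:gauss} bounds the cost explicitly, and shows that channel synthesis is optimal once there are $3/2$ bits of common randomness per symbol. We do not determine the exact size of a positive cost in the other cases.

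All logarithms are natural.

\section{Preliminaries}
Let $\mathbf{X}=\{X^n\}_{n=1}^\infty$ be a general source \cite{han}, where $X^n$ has distribution $\mu_n$ on $\mathcal{X}^n$. The alphabet $\mathcal{X}$ is finite, except for the Gaussian source of Section \ref{sec:gauss}. The distortion function $\delta_n\geq0$ satisfies $\delta_n(x,y)=\delta_n(y,x)$ and $\delta_n(x,x)=0$. We write $\sigma(P,Q)=\sup_A|P(A)-Q(A)|$, $\KL$ for relative entropy, and
\[
\textrm{p-}\limsup_{n\to\infty}Z_n=\inf\{\alpha\mid \Pr[Z_n>\alpha]\to0\}.
\]
For a measure $P$ on pairs, $P^{\top}$ is its image under $(x,y)\mapsto(y,x)$.

A code of length $n$ has a seed $K$, uniform on $\{1,\ldots,L_n\}$ and independent of $X^n$. A stochastic encoder maps $(X^n,K)$ to a message in $\{1,\ldots,M_n\}$. Let $W$ be the pair of the message and the seed. A stochastic decoder maps $W$ to $Y^n\in\mathcal{X}^n$. The observer knows the code but not $W$.

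\begin{definition}
A tuple $(R,C,D,S)$ is $1$-achievable if a sequence of codes satisfies
\begin{gather}
\limsup_{n\to\infty}\frac{\log M_n}{n}\leq R,\qquad
\limsup_{n\to\infty}\frac{\log L_n}{n}\leq C,\label{eq:rate}\\
\textrm{p-}\limsup_{n\to\infty}\frac1n\delta_n(X^n,Y^n)\leq D,\label{eq:dist}\\
\limsup_{n\to\infty}\sigma(P_{X^n},P_{Y^n})\leq S.\label{eq:single}
\end{gather}
It is $2$-achievable if the same holds with Eq.\ (\ref{eq:single}) replaced by
\begin{equation}
\limsup_{n\to\infty}\sigma(P_{X^nY^n},P_{Y^nX^n})\leq S.\label{eq:pair}
\end{equation}
For $C=\infty$, any finite-valued seed independent of $X^n$ is allowed. Let $D_j(R,C,S)$ be the infimum of $D$ such that $(R,C,D,S)$ is $j$-achievable.
\end{definition}

A finite infimum is attained, by a diagonal argument. Eq.\ (\ref{eq:pair}) implies Eq.\ (\ref{eq:single}), so $D_1\leq D_2$.

\begin{theorem}\label{thm:general}
For every general source on a finite alphabet, $R\geq0$ and $0\leq S\leq1$,
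\[
D_2(R,0,S)=D_1(R,0,S),\qquad D_2(R,\infty,S)=D_1(R,\infty,S).
\]
The two tests also give the same tradeoff for the deterministic codes of \cite{mat}.
\end{theorem}

\noindent\textbf{Proof:}
Take a code with joint distribution $P$ of $(X^n,Y^n)$ and marginals $\mu,\nu$, and put $s=\sigma(\mu,\nu)$.

If the code is deterministic with codebook $\mathcal{C}$, then $1-\mu(\mathcal{C})\leq s$. As in \cite{mat}, let the encoder reproduce the words of $\mathcal{C}$ exactly. This increases no distortion, and afterwards $\sigma(P,P^\top)\leq\Pr[X^n\neq Y^n]\leq s$.

For randomized codes, put
\[
P_0(x,y)=P(x,y)\min\{1,\mu(y)/\nu(y)\}.
\]
This measure has mass $1-s$, and both its marginals are at most $\mu$. For a symmetric measure $\Pi\leq(P_0+P_0^\top)/2$ with marginal $\Pi_X$, define
\[
P'(x,y)=\Pi(x,y)+\bigl(1-\Pi_X(x)/\mu(x)\bigr)P(x,y).
\]
The first marginal of $P'$ is $\mu$, and $\sigma(P',P'^\top)$ is at most one minus the mass of $\Pi$. Since $P'\leq(3P+P^\top)/2$, every excess-distortion probability at most doubles. It remains to realize such a $P'$ by a code, with $\Pi$ of mass at least $1-s-o(1)$.

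For $C=0$ take $\Pi=(P_0+P_0^\top)/2$. The distribution $P$ is a sum of $M_nL_n$ product measures. Hence $P'(x,y)=\sum_wu_w(x)v_w(y)$ with at most $3M_nL_n$ terms, where each $v_w$ is a distribution. The encoder sends $w$ with probability $u_w(x)/\mu(x)$, and the decoder samples from $v_w$.

For $C=\infty$ we use rejection sampling, as in \cite{harsha}. Let $\bar\nu$ be the output distribution of the decoder when the message is uniform and independent of $K$. Then $P(x,y)\leq M_n\mu(x)\bar\nu(y)$. Delete from $P_0$ the pairs with $\bar\nu(y)>n\mu(y)$, which have mass at most $1/n$, and let $\Pi'$ be the symmetrization of the rest. Then $\Pi'\leq nM_n\,\mu\times\mu$.

Add $n^2M_n$ independent words with distribution $\mu$ to the seed. Given $x$, the encoder accepts each such word $y$ with probability $\Pi'(x,y)/(nM_n\mu(x)\mu(y))$. With $\tau=\Pi'_X(x)/\mu(x)\leq1$, some word is accepted with probability at least $1-e^{-n\tau}\geq(1-e^{-n})\tau$. The first accepted word has distribution $\Pi'(x,\cdot)/\Pi'_X(x)$. By an extra coin toss, the encoder sends its index with total probability exactly $(1-e^{-n})\tau$, and otherwise uses the old code. This realizes $\Pi=(1-e^{-n})\Pi'$ with $(n^2+1)M_n$ messages.
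\rule{1ex}{1ex}

\medskip
Our other direct parts use two known results. Let the source be memoryless and $\delta_n(x^n,y^n)=\sum_id(x_i,y_i)$. Let $X-U-Y$ be a Markov chain in which $X$ and $Y$ are distributed as a source letter and $I(X;U)\leq R$. The triple is either finite-valued, or jointly Gaussian with $d(x,y)=(x-y)^2$.
\begin{itemize}
\item[(A)] If $I(Y;U)\leq R+C$, then $D_1(R,C,0)\leq\E d(X,Y)$ \cite{sly}, \cite[Theorem 2]{wagner}. The cited codes have $P_{Y^n}=\mu_n$ and meet an expected distortion constraint. Concatenating independent blocks gives Eq.\ (\ref{eq:dist}).
\item[(B)] If $I(X,Y;U)\leq R+C$, then there are codes satisfying Eq.\ (\ref{eq:rate}) with $\sigma(P_{X^nY^n},P_{XY}^n)\to0$ \cite[Theorem II.1]{cuff}; see \cite{yutan} for the Gaussian case. Hence $D_2(R,C,0)\leq\E d(X,Y)$ if $P_{XY}$ is symmetric.
\end{itemize}

Our converse parts begin with a change of measure, in the manner of \cite{tw}. The lemma holds for real alphabets too, and along any subsequence of lengths.

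\begin{lemma}\label{lem}
Let $C<\infty$ and $S<1$, and let a sequence of codes satisfy Eqs.\ (\ref{eq:rate})--(\ref{eq:single}). Put $c=2/(1-S)$. For large $n$ there is a distribution $Q$ of $(X^n,Y^n,W)$ under which
\begin{gather}
Q_{X^n}\leq c\mu_n,\quad Q_{Y^n}\leq c\mu_n,\quad \E\delta_n(X^n,Y^n)\leq nD+o(n),\label{eq:dom}\\
I(X^n;Y^n|W)\leq\log c,\label{eq:markov}\\
I(X^n;W)\leq nR+o(n),\quad I(X^n,Y^n;W)\leq n(R+C)+o(n).\label{eq:info}
\end{gather}
If Eq.\ (\ref{eq:pair}) holds, then $(X^n,Y^n)$ can also be made exchangeable under $Q$.
\end{lemma}

\noindent\textbf{Proof:}
Choose $\epsilon_n\to0$ such that the event $\{\delta_n\leq n(D+\epsilon_n)\}$ has probability tending to one under the distribution $P$ of the code. Restrict to this event the measure $\min\{P_{X^nY^n},P_{Y^nX^n}\}$ if Eq.\ (\ref{eq:pair}) holds, and the measure $P_0$ above otherwise. Its mass is eventually at least $1/c$. Normalize it and keep the conditional distribution of $W$ given $(X^n,Y^n)$. This defines $Q\leq cP$, and gives Eq.\ (\ref{eq:dom}) and the exchangeability.

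Under $P$, the chain $X^n-W-Y^n$ is Markov and $K$ is independent of $X^n$. So under $Q$, both $I(X^n;Y^n|W)$ and $I(X^n;K)$ are at most $\KL(Q\|P)\leq\log c$. Finally, $I(X^n;W)\leq I(X^n;K)+\log M_n$ and $H(W)\leq\log(M_nL_n)$.
\rule{1ex}{1ex}

\section{Tradeoff for a memoryless information source}
Let $\mu_n=p^n$, where $p$ has full support on the finite set $\mathcal{X}$ and entropy $H$. Let $\delta_n$ be additive, with $d$ symmetric and $d(x,y)=0$ if and only if $x=y$. Define
\[
\Delta(r,s)=\min\{\E d(X,Y)\mid X-U-Y,\ P_X=P_Y=p,\ I(X;U)\leq r,\ I(Y;U)\leq s\}.
\]
The minimum is attained by a finite-valued $U$, by Carath\'eodory's theorem. The function $\Delta$ is convex, nonincreasing and symmetric. Also, $\Delta(r,H)$ is the minimum of $\E d$ over couplings of $p$ with itself such that $I(X;Y)\leq r$.

\begin{theorem}\label{thm:main}
For this source and distortion, let $R>0$, $0\leq C<\infty$ and $0\leq S<1$. Then $D_1(R,C,S)=\Delta(R,R+C)$, and
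\[
D_2(R,C,S)>D_1(R,C,S)\quad\mbox{if and only if}\quad 0<C<H-R.
\]
In that range, every sequence of codes satisfying Eqs.\ (\ref{eq:rate}) and (\ref{eq:dist}) with $D=\Delta(R,R+C)$ has $\sigma(P_{X^nY^n},P_{Y^nX^n})\to1$.
\end{theorem}

For $S=0$ the formula for $D_1$ is that of \cite{sly,wagner}. The idea of the rest is to hide one position and reveal most others in both sequences. For an optimal code, the revealed part can replace $W$ as the auxiliary variable. By exchangeability it tells equally much about the two hidden letters, so the seed would have been useless.

\medskip
\noindent\textbf{Proof:}
We begin with the converse part. Put $R'=R+C$, and let $(-\alpha,-\beta)$ be a subgradient of $\Delta$ at $(R,R')$. Then $\alpha,\beta\geq0$.

\emph{Step 1: if $R'<H$, then $\alpha,\beta>0$.}
We have $\Delta(R,H)>0=\Delta(H,H)$, so $\Delta(\cdot,H)$ has a subgradient $-\alpha_0<0$ at $R$. A coupling attaining $\Delta(R,H)$ therefore has $I(X;Y)=R$ and minimizes $\E d+\alpha_0I(X;Y)$ among all couplings. Such a minimizer has the form $u(x)v(y)e^{-d(x,y)/\alpha_0}$ with $u,v>0$ \cite{csiszar}. Its conditional distributions $P_{X|Y=y}$ are distinct, because $d(x,y)-d(x,y')$ has opposite signs at $x=y$ and $x=y'$.

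Suppose $\Delta(R,R')=\Delta(R,H)$, and take a triple attaining $\Delta(R,R')$. Then $I(X;U)\leq R=I(X;Y)$, so $I(X;U|Y)=0$ and $P_{X|U}=P_{X|Y}$ almost surely. Hence $U$ determines $Y$, and $H=I(Y;U)\leq R'$, a contradiction. Thus
\[
\Delta(R,R')>\Delta(R,H)\geq\Delta(R',H)=\Delta(H,R').
\]
The subgradient inequality at $(R,H)$ and at $(H,R')$ gives $\beta>0$ and $\alpha>0$.

\emph{Step 2: a nonnegative function.}
For distributions $u,v$ on $\mathcal{X}$ consider
\[
\sum_{x,y}u(x)v(y)d(x,y)-\Delta(R,R')+\alpha(H-H(u)-R)+\beta(H-H(v)-R').
\]
Its expectation is nonnegative for every random pair $(u,v)$ with mean $(p,p)$. So its convex envelope is nonnegative at the interior point $(p,p)$, and it has an affine minorant vanishing there. Subtract this minorant to obtain a continuous function $g(u,v)\geq0$. For any sequence of triples with $P_X,P_Y\to p$ and $I(X;Y|U)\to0$, Pinsker's inequality gives
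\begin{equation}
\begin{split}
0\leq\E g(P_{X|U},P_{Y|U})={}&\E d(X,Y)-\Delta(R,R')+\alpha(I(X;U)-R)\\
&+\beta(I(Y;U)-R')+o(1).
\end{split}\label{eq:g}
\end{equation}
If $\beta>0$, then $g$ cannot vanish where $v$ has a zero entry, since its slope toward the interior is $-\infty$ there. By compactness there is then $\kappa>0$ such that
\begin{equation}
g(u,v)\geq\kappa\quad\mbox{whenever}\quad\min_yv(y)\leq\kappa.\label{eq:kappa}
\end{equation}

\emph{Step 3: revealing positions in random order.}
This device is used as in \cite{montanari}. Take codes satisfying Eqs.\ (\ref{eq:rate})--(\ref{eq:single}), and work under $Q$ of Lemma \ref{lem}. Put
\[
A=\tfrac1nH(X^n|W),\qquad B=\tfrac1nH(Y^n|W),\qquad \iota=\tfrac1nI(X^n;W|Y^n).
\]
By Eq.\ (\ref{eq:dom}), the types of $X^n$ and $Y^n$ tend to $p$ in probability, and both sequences have entropy $nH+o(n)$. So Eq.\ (\ref{eq:info}) gives
\begin{equation}
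H-A\leq R+o(1),\qquad H-B+\iota\leq R'+o(1).\label{eq:AB}
\end{equation}
Let $\pi$ be an independent uniform permutation of the positions, and put $(X,Y)=(X_{\pi(n)},Y_{\pi(n)})$. For $0\leq j<n$ define
\begin{gather*}
V_j=\bigl(\pi,(X_{\pi(k)},Y_{\pi(k)})_{k\leq j}\bigr),\qquad U_j=(W,V_j),\\
a_j=H\bigl(X\mid W,\pi,(X_{\pi(k)})_{k\leq j}\bigr),\qquad
b_j=H\bigl(Y\mid W,\pi,(Y_{\pi(k)})_{k\leq j}\bigr).
\end{gather*}
These entropies do not change if $\pi(n)$ is replaced by $\pi(j+1)$. By the chain rule, the nonincreasing sequences $a_j$ and $b_j$ have averages $A$ and $B$, and
\[
\sum_j\bigl[(a_j-H(X|U_j))+(b_j-H(Y|U_j))+I(X;Y|U_j)\bigr]=I(X^n;Y^n|W)\leq\log c.
\]
The three terms in the bracket are nonnegative. Call $j$ \emph{good} if their sum is at most $n^{-1/2}$. All but $O(\sqrt n)$ indices are good.

Let $i$ be the least good index. Since $i=o(n)$, we have $a_i\geq A-o(1)$ and $b_i\geq B-o(1)$. Eq.\ (\ref{eq:g}) for $U_i$ and Eq.\ (\ref{eq:AB}) yield
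\begin{equation}
D-\Delta(R,R')\geq\alpha(a_i-A)+\beta(b_i-B)+\beta\iota-o(1).\label{eq:slack}
\end{equation}
In particular $D_1(R,C,S)\geq\Delta(R,R')$.

\emph{Step 4: the paired test.}
Let $0<C<H-R$ and $D=\Delta(R,R')$. Suppose that codes satisfy Eqs.\ (\ref{eq:rate}) and (\ref{eq:dist}), but $\sigma(P_{X^nY^n},P_{Y^nX^n})\not\to1$. Along a subsequence Eq.\ (\ref{eq:pair}) holds with some $S<1$, so Step 3 applies with an exchangeable pair.

By Step 1 and Eq.\ (\ref{eq:slack}), the quantities $a_i-A$, $b_i-B$ and $\iota$ tend to zero. For $j>i$, monotonicity gives
\[
(1-j/n)(a_i-a_j)\leq a_i-A+(i/n)\log|\mathcal{X}|=o(1),
\]
and similarly for $b_j$. If $\epsilon_n\to0$ slowly enough, we can therefore choose a good $j\in[(1-2\epsilon_n)n,(1-\epsilon_n)n]$ with $a_j=A+o(1)$ and $b_j=B+o(1)$. Write $U=U_j$ and $V=V_j$. Eqs.\ (\ref{eq:g}) and (\ref{eq:AB}) show that $\E g(P_{X|U},P_{Y|U})\to0$. Fix a letter $y_0$. By Eq.\ (\ref{eq:kappa}),
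\begin{equation}
\Pr[P_{Y|U}(y_0|U)>\kappa]\to1.\label{eq:support}
\end{equation}

Put $\mathcal{J}=\{\pi(1),\ldots,\pi(j),\pi(n)\}$. The chain rule, and conditioning each letter on all other letters in $\mathcal{J}$, give
\begin{align*}
(j+1)H(X|Y,V)&\leq H(X_{\mathcal{J}}|Y_{\mathcal{J}},\pi)\\
&\leq H(X^n|Y^n)+(n-j)\log|\mathcal{X}|\leq n(A+\iota)+o(n).
\end{align*}
As $j$ is good, $H(X|Y,U)=A+o(1)$. Hence $I(X;U|Y,V)\to0$. Together with $I(X;Y|U)\to0$ and Pinsker's inequality, this gives
\[
\E\,\sigma(P_{X|U},P_{X|V,Y})\to0.
\]
By Eq.\ (\ref{eq:support}), it follows that $\E\,\sigma(P_{X|U},P_{X|V,Y=y_0})\to0$. Taking the conditional expectation given $V$, we get $\E\,\sigma(P_{X|V},P_{X|V,Y=y_0})\to0$. The three limits imply $\E\,\sigma(P_{X|V,Y},P_{X|V})\to0$, and hence $I(X;Y|V)\to0$.

We may now apply Eq.\ (\ref{eq:g}) with $V$ in place of $U$. Exchanging $X^n$ and $Y^n$ permutes the values of $V$, so
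\[
I(Y;V)=I(X;V)\leq I(X;U)\leq R+o(1).
\]
Thus Eq.\ (\ref{eq:g}) gives $0\leq-\beta C+o(1)$, a contradiction. This proves the last assertion of the theorem. Since the infimum defining $D_2$ is attained, $D_2(R,C,S)>\Delta(R,R')$ for every $S<1$.

We turn to the direct part. Result (A) gives $D_1\leq\Delta(R,R')$. For $C=0$, Theorem \ref{thm:general} gives $D_2=D_1$. For $R'\geq H$, average a coupling attaining $\Delta(R,H)$ with its transpose. The distortion is unchanged, and $I(X;Y)\leq R$ by convexity. Result (B) with $U=Y$ gives $D_2\leq\Delta(R,H)=\Delta(R,R')$.
\rule{1ex}{1ex}

\section{Example with a Gaussian information source}\label{sec:gauss}
Theorem \ref{thm:main} does not give the size of the loss, so we now quantify it in an example. Let the source letters be independent standard Gaussians, and let $\delta_n(x,y)=|x-y|^2$. Fix $R>0$ and $0\leq S<1$. We parametrize the distortion by $b$ as follows:
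\[
a=\sqrt{1-e^{-2R}}<b<1,\qquad D=2-2ab,\qquad \lambda=\frac{1-a^2}{1-b^2}>1.
\]
Let $C_j$ be the infimum of $C$ such that $(R,C,D,S)$ is $j$-achievable. Put
\[
G=\frac12\log\Bigl(1+\frac{a^2}{\lambda}\Bigr),\qquad
\theta=\min\Bigl\{1,\ \frac{16\lambda(\lambda+1)(\lambda-1)^2}{3(3\lambda+1)^3}\Bigr\}.
\]

\begin{theorem}\label{thm:gauss}
We have $C_1=\frac12\log\lambda$ and
\[
C_1+\theta G\leq C_2\leq C_1+G.
\]
Hence $D_2(R,C,S)>D_1(R,C,S)$ for all $0<C<\infty$. If $\lambda\geq7$, then $\theta=1$ and the bounds coincide. In particular, for $\frac32\log2\leq C<\infty$,
\begin{equation}
D_2(R,C,S)=2-2\sqrt{\frac{(1-e^{-2R})(e^{2C}-1)}{e^{2C}-1+e^{-2R}}}.\label{eq:exact}
\end{equation}
\end{theorem}

For $S=0$ the value of $C_1$ is that of \cite[Proposition 1]{wagner}. The upper bound is the cost of channel synthesis. The new part is the lower bound on $C_2$. We prove it by the heat flow method of Stam \cite{stam}, using two standard facts.
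\begin{itemize}
\item De Bruijn's identity \cite{stam,barron}: if $Z$ has finite second moment and differential entropy $h(Z)$, and $B_t$ is an independent Brownian motion, then $h(Z+B_T)-h(Z)=\frac12\int_0^TJ(Z+B_t)\,dt$, where $J$ is the Fisher information.
\item The logarithmic Sobolev inequality \cite{gross}: if $\gamma$ is a Gaussian density with covariance $\nu$ times the identity, then $\KL(q\|\gamma)\leq\frac\nu2\E_q|\nabla\log(q/\gamma)|^2$.
\end{itemize}

\noindent\textbf{Proof:}
We begin with the converse part. Put $\rho=ab$, $v_1=1-a^2$ and $v_2=1-b^2$. Apply Lemma \ref{lem} to an achievable tuple with $C<\infty$, and write $X,Y$ for $X^n,Y^n$. By Eq.\ (\ref{eq:dom}), each of $X,Y$ has second moment $n+o(n)$ and entropy $\frac n2\log(2\pi e)+o(n)$. Also $\E\langle X,Y\rangle\geq n\rho-o(n)$.

If $\E\langle X,Y\rangle>n\rho$, multiply $X$ and $Y$ by a suitable $\tau<1$ and add independent Gaussian noises of variance $1-\tau^2$. This lowers the inner product to $n\rho$ and preserves the conclusions of the lemma. So we may assume $\E\langle X,Y\rangle=n\rho+o(n)$. Define
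\begin{gather*}
r_X=\tfrac1nI(X;W),\qquad r_Y=\tfrac1nI(Y;W),\qquad r=\tfrac1nI(X;Y),\\
\Xi=\zeta(r_X-R)+r_Y-R-\tfrac12\log\lambda,\qquad \zeta=b^2\lambda/a^2>1.
\end{gather*}

\emph{Step 1: an integral bound for $\Xi$.}
Obtain $X_t,Y_t$ by adding independent Brownian motions to $X,Y$. Let $\bar\xi_t$ be the score, that is, the gradient of the log-density, of $X_t$ given $W$. Let $\bar\eta_t$ be that of $Y_t$ given $W$. Put $J_1=\E|\bar\xi_t|^2/n$, $J_2=\E|\bar\eta_t|^2/n$, and
\[
m_1(t)=\tfrac1n\E|X_t+(v_1+t)\bar\xi_t|^2,\qquad
m_2(t)=\tfrac1n\E|Y_t+(v_2+t)\bar\eta_t|^2.
\]
Since $\E\langle X_t,\bar\xi_t\rangle=-n$, we have $m_1=a^2+(v_1+t)^2J_1-(v_1+t)+o(1)$, uniformly in $t$, and similarly for $m_2$. De Bruijn's identity gives
\begin{align*}
\int_0^\infty\frac{v_1m_1(t)}{(v_1+t)^2}\,dt&=a^2+2v_1(r_X-R)+o(1),\\
\int_0^\infty\frac{v_2m_2(t)}{(v_2+t)^2}\,dt&=b^2+2v_2\bigl(r_Y-R-\tfrac12\log\lambda\bigr)+o(1).
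\end{align*}
For $u>t$ we have $\E[\bar\eta_t|Y_u,W]=\bar\eta_u$ and $\E[Y_t|Y_u,W]=Y_u+(u-t)\bar\eta_u$. So $m_2$ is nonincreasing, by Jensen's inequality. The second integral equals $\int_0^\infty m_2(v_2s)(1+s)^{-2}ds$. It therefore does not increase when its weight is replaced by $w(t)=v_1/(v_1+t)^2$, as $v_1>v_2$. Hence
\begin{equation}
2a^2v_2\,\Xi\geq\int_0^\infty w\,(b^2m_1+a^2m_2-2\rho^2)\,dt-o(1).\label{eq:int}
\end{equation}

Let $(\xi_t,\eta_t)$ be the joint score of $(X_t,Y_t)$ given $W$, and put
\[
Z_t=b\bigl(X_t+(v_1+t)\xi_t\bigr)-a\bigl(Y_t+(v_2+t)\eta_t\bigr).
\]
We have $\E[\xi_t|X_t,W]=\bar\xi_t$ and $\E[\xi_t|Y_t,W]=0$, and similarly for $\eta_t$. Let $\epsilon(t)=\frac1n\E[|\xi_t-\bar\xi_t|^2+|\eta_t-\bar\eta_t|^2]$. Expanding the square and using $\E\langle\xi_t,\eta_t\rangle=\E\langle\xi_t-\bar\xi_t,\eta_t\rangle$, we obtain
\[
\tfrac1n\E|Z_t|^2\leq b^2m_1+a^2m_2-2\rho^2+(v_1+t)^2\bigl(\epsilon+2\sqrt{\epsilon(J_2+\epsilon)}\bigr)+o(1),
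\]
uniformly in $t$. Fix $T<\infty$. By de Bruijn's identity, $\int_0^TJ_2\,dt=O(1)$ and
\[
\int_0^T\epsilon\,dt=\tfrac2n\bigl[I(X;Y|W)-I(X_T;Y_T|W)\bigr]\leq\tfrac2n\log c.
\]
So the terms containing $\epsilon$ integrate to $o(1)$ on $[0,T]$, by the Cauchy--Schwarz inequality. The integrand of Eq.\ (\ref{eq:int}) is at least $-2w$ on $[T,\infty)$. Thus
\begin{equation}
2a^2v_2\,\Xi\geq\frac1n\int_0^Tw\,\E|Z_t|^2\,dt-\frac2T-o(1).\label{eq:Z}
\end{equation}
In particular $\Xi\geq-o(1)$, and Eq.\ (\ref{eq:info}) gives $C\geq\frac12\log\lambda$. Exchangeability has not been used, so $C_1\geq\frac12\log\lambda$.

\emph{Step 2: the use of exchangeability.}
Now let $(X,Y)$ be exchangeable, and let $q_t$ be the density of $(X_t,Y_t)$. Let $\gamma_t$ be the density of $n$ independent centered Gaussian pairs with covariance
\[
\Lambda_t=\begin{pmatrix}1+t&\rho\\ \rho&1+t\end{pmatrix}.
\]
The gradient of $\log(q_t/\gamma_t)$ at $(X_t,Y_t)$ is
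\[
\binom{s_x}{s_y}=\E\biggl[\binom{\xi_t}{\eta_t}\biggm|X_t,Y_t\biggr]+\Lambda_t^{-1}\binom{X_t}{Y_t}.
\]
The matrix $\Lambda_t$ maps $(b,-a)$ to $(b(v_1+t),-a(v_2+t))$. Therefore
\[
\E[Z_t|X_t,Y_t]=b(v_1+t)s_x-a(v_2+t)s_y.
\]
By exchangeability, $\E|s_x|^2$ and $\E|s_y|^2$ have a common value $nF(t)$. The two coefficients differ by $(b-a)(1+\rho+t)$. So Jensen's inequality and the triangle inequality in $L^2$ give
\begin{equation}
\tfrac1n\E|Z_t|^2\geq(b-a)^2(1+\rho+t)^2F(t).\label{eq:key}
\end{equation}

Put $\Phi(t)=\KL(q_t\|\gamma_t)/n$. By de Bruijn's identity, $\Phi$ is continuous on $[0,\infty)$ and $\Phi'=-F$. Since $G=R+\frac12\log(1-\rho^2)$, the moment and entropy estimates give
\begin{equation}
0\leq\Phi(0)=r-R+G+o(1).\label{eq:phi}
\end{equation}
This is bounded, because $r\leq r_X+o(1)$ by Eq.\ (\ref{eq:markov}).

Under $\gamma_t$, the conditional variance of $X_t$ given $Y_t$ is $\nu_t=1+t-\rho^2/(1+t)$ per letter. The chain rule, Eq.\ (\ref{eq:dom}) and the logarithmic Sobolev inequality applied given $Y_t$ show that $\Phi\leq\frac1n\log c+\frac12\nu_tF$. Integrating this differential inequality gives
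\[
\Phi(t)\leq\tfrac1n\log c+\Phi(0)\Gamma(t),\qquad \Gamma(t)=\frac{1-\rho^2}{(1+t)^2-\rho^2}.
\]
The function $\omega(t)=w(t)(b-a)^2(1+\rho+t)^2/(2a^2v_2)$ is positive and decreasing. Integration by parts therefore yields
\begin{align*}
\int_0^T\omega F\,dt&=\omega(0)\Phi(0)-\omega(T)\Phi(T)+\int_0^T\omega'\Phi\,dt\\
&\geq\Phi(0)\int_0^T\omega\,(-\Gamma')\,dt-o(1).
\end{align*}
Combine this with Eqs.\ (\ref{eq:Z}) and (\ref{eq:key}), and let $T\to\infty$ after $n\to\infty$. We get
\begin{equation}
\Xi\geq\theta_0\Phi(0)-o(1),\label{eq:Xi}
\end{equation}
where
\[
\theta_0=\frac{(b-a)^2v_1(1-\rho^2)}{a^2v_2}\int_0^\infty\frac{(1+t)\,dt}{(v_1+t)^2(1-\rho+t)^2}.
\]

\emph{Step 3: $\theta_0\geq\theta$.}
Note that $1-\rho^2=v_1+a^2v_2$, so $(1+\rho)(v_1+1-\rho)\leq3v_1+v_2$. By the arithmetic-geometric mean inequality, the last integral is at least
\[
\frac{8}{3(v_1+1-\rho)^3}\geq\frac{8(1+\rho)^3}{3(3v_1+v_2)^3}.
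\]
Next, $b-a=(v_1-v_2)/(a+b)\geq(v_1-v_2)/(1+\rho)$. Finally,
\[
(1+\rho)(1-\rho^2)/a^2\geq(1+a^2)(v_1/a^2+v_2)\geq2(v_1+v_2).
\]
Multiplying these bounds gives $\theta_0\geq16\lambda(\lambda+1)(\lambda-1)^2/(3(3\lambda+1)^3)\geq\theta$. The fraction has a positive logarithmic derivative for $\lambda>1$, and equals $32256/31944>1$ at $\lambda=7$. So $\theta=1$ for $\lambda\geq7$.

\emph{Step 4: the bound on $C$.}
We have $I(X,Y;W)=n(r_X+r_Y-r)+I(X;Y|W)$. By Eqs.\ (\ref{eq:info}), (\ref{eq:phi}) and (\ref{eq:Xi}),
\begin{align*}
C-\tfrac12\log\lambda&\geq r_X-r+\zeta(R-r_X)+\Xi-o(1)\\
&\geq\theta G+(1-\theta)(r_X-r)+(\zeta-\theta)(R-r_X)-o(1).
\end{align*}
The last two products are at least $-o(1)$. Hence $C_2\geq\frac12\log\lambda+\theta G$, and the converse part is proved.

For the direct part, take independent standard Gaussian scalars $U,N,N'$, and put $X=aU+\sqrt{v_1}N$ and $Y=bU+\sqrt{v_2}N'$. Then $P_{XY}$ is symmetric, $\E(X-Y)^2=D$, and
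\[
I(X;U)=R,\qquad I(Y;U)=R+\tfrac12\log\lambda,\qquad I(X,Y;U)=R+\tfrac12\log(\lambda+a^2).
\]
Results (A) and (B) give the two upper bounds. The choice $\lambda=e^{2C}$ then shows $D_2>D_1$ for $0<C<\infty$.

If $e^{2C}\geq8$, choose $b$ so that $\lambda+a^2=e^{2C}$. Then $\lambda>7$, and $2-2ab$ is $2$-achievable with this $C$, while every larger $b$ requires a larger $C$. Solving for $b$ gives Eq.\ (\ref{eq:exact}).
\rule{1ex}{1ex}

\medskip
Some restriction on $C$ is necessary in Eq.\ (\ref{eq:exact}). Its right side tends to $2$ as $C\to0$, whereas posterior sampling passes the paired test with distortion $2e^{-2R}$ and no seed. We do not claim that $3/2$ bits is the smallest valid threshold.

\end{document}
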